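# ON THE EFFICIENT VALUES WHICH EXPONENTIAL SCALARIZATION CANNOT ATTAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the set of properly efficient values can be which the exponential scalarization of Cambini, Marchi and Martein fails to attain for every choice of its parameters.

Consider $s\ge2$ objectives of class $C^k$, $k\ge2$, on a compact $n$-dimensional $C^k$ manifold with corners in $\mathbb R^n$, and let $q=n-s+2\ge1$. We prove that this set has Hausdorff dimension at most $s-2+2q/k$.

The Sard–Federer theorem suggests $q/k$ in place of $2q/k$. This is correct for $q=1$ and false whenever $2\le q<k<\infty$. The factor 2 cannot be lowered: the supremum of the dimension is $s-2+(1-O(q^{-1/2}))\min\{1,2q/k\}$, uniformly in $k$. For $C^\infty$ data it is exactly $s-2$.

## 1. Introduction

Cambini, Marchi and Martein [1] replace the weighted sum of a multiobjective problem by a sum of exponential kind, centred at a given efficient point. They give second order conditions for that point to solve the scalar problem when the exponential parameter is large. Their examples show that the method can fail at a degenerate point, and at a value which is the image of several points. We ask how many efficient values are lost, whatever the parameters, when only smoothness is assumed.

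Related results on power and exponential transformations [8,10,11] assume that the efficient frontier is itself twice differentiable. The parameter bound in [12] recovers properly efficient points within a tolerance. The generic results in [4] concern semialgebraic data, and those in [9] concern almost every weight of a linear scalarization. For $C^k$ data, the theorems of Federer and Alexandrov lead to a set of measure zero, but not to a smaller dimension. To our knowledge, this dimension has not been estimated before.

For smooth problems on compact manifolds with corners, we show that the unattained properly efficient values have a dimension whose excess over $s-2$ is at most twice the excess in the Sard–Federer theorem. Our main construction shows that this doubling really occurs, asymptotically in $q$. It occurs even when the Jacobian has rank at least $s-1$ everywhere. The estimates are collected in Theorem 5.1. They give the exact supremum when $q=1$, when $k\le q$, and when $k=\infty$; in the other cases they leave a gap.

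The upper estimate uses Yomdin's method of approximating smooth families by polynomial ones [16,17], Davenport–Schinzel sequences [14], and an iteration of Campanato type [2]. The lower estimate starts from Whitney's use of Cantor sets [15]. Its new ingredient is a step which spends one decision variable to convert small curvature into fine resolution, and which can be repeated $q-1$ times.

## 2. Statement of the problem

Consider the problem
$$P:\quad \max\ \varphi(x)=(\varphi_1(x),\dots,\varphi_s(x)),\quad x\in X,$$
where $2\le s\le n+1$ and $\varphi$ is of class $C^k$ near the compact set $X\subset\mathbb R^n$. We take $k\ge2$, and $k$ is finite unless otherwise stated.

We assume that $X$ is a $C^k$ manifold with corners: near each point, a $C^k$ change of coordinates turns it into $\mathbb R^{n-p}\times\mathbb R^p_+$, with the point at the origin. Then $\mathbb R^{n-p}\times\{0\}$ is the *face* through the point. Boxes are examples, and so are compact sets defined by finitely many $C^k$ inequalities with independent active gradients. Set
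$$\mathbf K=\varphi(X),\qquad d=s-1,\qquad q=n-s+2 .$$

A value $y\in\mathbf K$ is *properly efficient* [7] if, for some $M\ge1$,
$$\max_i r_i\le M\max_i(-r_i)\qquad\forall r\in\mathbf K-y. \tag{2.1}$$
It is *attained* if there are $\lambda\in\mathbb R^s_+\setminus\{0\}$ and $\mu\ge0$ such that
$$w_{\lambda\mu}(r)=\sum_{i=1}^s\lambda_ir_ie^{-\mu r_i}\le0\qquad\forall r\in\mathbf K-y .$$
This says that the points of $\varphi^{-1}(y)$ solve the problem $P(\lambda,\mu)$ of [1].

Let $\mathcal N(P)$ be the set of properly efficient values which are not attained. Writing $\dim$ for Hausdorff dimension, we study
$$\Delta=\Delta(n,s,k)=\sup_P\ \dim\mathcal N(P)-(s-2).$$
Projection along $(1,\dots,1)$ is bi-Lipschitz on the set of efficient values, so $\Delta\le1$.

The following variant of Example 3.2 of [1] explains the restriction to proper efficiency.

**Example 2.1:** Let $X=[0,1]$ and $\varphi=(g(x),-x)$, where $g\in C^\infty$ is strictly increasing and $g'=0$ on a set of positive measure. Every point is efficient. At an interior zero of $g'$, stationarity forces $\lambda_2=0$, and then $w_{\lambda\mu}>0$ to the right of that point. So a part of the frontier of positive length is not attained.

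The next criterion is the analogue of Rockafellar's quadratic stability condition [13].

**Lemma 2.1:** Let $y$ be properly efficient, and consider the condition
$$\lambda\cdot r\le C|r|^2\qquad\text{for all small } r\in\mathbf K-y. \tag{2.2}$$
If $y$ is attained with weights $\lambda$, then (2.2) holds for some $C$. If (2.2) holds with all $\lambda_i>0$, then $y$ is attained.

*Proof:* The first claim follows from $w_{\lambda\mu}(r)=\lambda\cdot r+O(|r|^2)$.

For the second, enlarge $C$ so that (2.2) holds on the whole bounded set $\mathbf K-y$. Given $r\ne0$ in this set, let $r_j$ be its least component. By (2.1), $r_j<0$ and $|r|^2\le sM^2r_j^2$. We have $te^{-\mu t}\le t$ for all $t$, and $te^{-\mu t}\le t-\mu t^2$ for $t<0$. Hence $w_{\lambda\mu}(r)\le(CsM^2-\mu\lambda_j)r_j^2$, which is negative for $\mu>CsM^2/\min_i\lambda_i$. ♦

We will reduce the question to functions of the form
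$$v(u)=\max_l\ \max_{\xi\in B_l}F_l(\xi,u),\qquad u\in U. \tag{2.3}$$
Here $U\subset\mathbb R^d$ is a closed cube, the $B_l\subset\mathbb R^{q-1}$ are finitely many compact boxes (points if $q=1$), and $F_l$ is $C^k$ near $B_l\times U$. Such a function is Lipschitz, and $v+C|u|^2$ is convex for large $C$.

Let $S(v)$ be the set of interior points $u$ of $U$ for which no $c\in\mathbb R^d$ satisfies
$$v(u+h)=v(u)+c\cdot h+O(|h|^2). \tag{2.4}$$

**Theorem 2.1:** $\mathcal N(P)$ is contained in the union of a set of zero $(s-2+q/k)$-dimensional Hausdorff measure and countably many sets $\{(u,v(u)):u\in S(v)\}$, with $v$ of the form (2.3).

*Proof:* Let $\mathbf K_0$ be the image of the points at which the restriction of $\varphi$ to the face has rank at most $s-2$. Federer's theorem [6, 3.4.3] states that a $C^k$ map of $n'$ variables sends its points of rank at most $\nu<n'$ to a set of zero $(\nu+(n'-\nu)/k)$-dimensional measure. Faces of dimension at most $s-2$ are negligible. Hence $\mathbf K_0$ has zero $(s-2+q/k)$-dimensional measure.

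Let $y^0\notin\mathbf K_0$ be properly efficient, and let $x^0\in\varphi^{-1}(y^0)$. The image of the tangent space to the face at $x^0$ has dimension at least $d$. Its vectors satisfy the inequality in (2.1), so it does not contain $(0,\dots,0,1)$. Therefore $u=(\varphi_1,\dots,\varphi_d)$ is a submersion on the face at $x^0$, and it can replace $d$ of the coordinates along the face. In the new coordinates a neighbourhood of $x^0$ in $X$ is a product $B\times U$, and $\varphi(\xi,u)=(u,F(\xi,u))$.

Cover the compact set $\varphi^{-1}(y^0)$ by the relative interiors of finitely many such neighbourhoods, and shrink $U$ to a common cube. This gives a function (2.3) whose graph lies in $\mathbf K$. By compactness there is an open $V\ni y^0$ such that every $(u,t)\in\mathbf K\cap V$ has $u\in\operatorname{int}U$ and $t\le v(u)$. In particular, the efficient values in $V$ lie on the graph.

Let $y=(u,v(u))\in V$ be properly efficient and suppose that (2.4) holds. Applying (2.1) to the graph above $u+\tau e_i$, with $\tau\downarrow0$, gives $c_i\le-1/M$. So (2.2) holds with the positive vector $\lambda=(-c,1)$, and $y$ is attained.

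Finally, countably many of the sets $V$ cover the properly efficient values outside $\mathbf K_0$. ♦

**Remark 2.1:** By Alexandrov's theorem $S(v)$ is Lebesgue null. So $\mathcal N(P)$ has zero $(s-1)$-dimensional measure when $k\ge q$. This gives no information on its dimension below $s-1$.

## 3. Upper estimates

### 3.1 Approximation along lines

We use two known facts.

a) In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. Likewise, for fixed $p$, the domain of each member $g$ of a semialgebraic family of functions of one variable splits into boundedly many points and open intervals on which $g$ is $C^{p+2}$ and $g^{(p+1)},g^{(p+2)}$ have constant sign [3].

b) Fix $t$ and $\eta>0$. Consider a sequence on $m$ symbols with no equal neighbours and no alternating subsequence $abab\dots$ of length $t$. Its length is at most $C_{t,\eta}m^{1+\eta}$ [14].

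**Lemma 3.1:** Let $v$ be as in (2.3), let $0<\eta<1$, and set $\kappa=\eta+(1+\eta)(2+\eta)q/k$. There are $p\geq 2$ and $C$ with the following property. Let $h$ be small and let $I\subset U$ be a segment parallel to an axis. On all but at most $Ch^{-\kappa}$ of the intervals $[(i-1)h,(i+2)h]\subset I$, $i\in\mathbb Z$, the function $v$ is within $Ch^{2+\eta}$ of a polynomial of degree at most $p$.

*Proof:* Put $\varepsilon=h^{2+\eta}$. Cut the sets $B_l\times I$ into $m\le C\varepsilon^{-q/k}$ boxes $B'\times I'$ with sides at most $\varepsilon^{1/k}$. On each box replace $F_l$ by a Taylor polynomial of degree $k-1$, and maximize over $B'$. This gives functions $g_1,\dots,g_m$ from one semialgebraic family, each of which we set equal to $-\infty$ outside its interval $I'$. Their maximum $g$ satisfies $|g-v|\le C\varepsilon$ on $I$.

Label each point of $I$ by the least index attaining the maximum. For $a<b$, the label $a$ occurs only in $\{g_a\ge g_b\}$, and the label $b$ only outside this set. By a), alternations of two labels have bounded length. By b), the label is constant on each of at most $Cm^{1+\eta}$ intervals partitioning $I$.

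Fix $p$ with $(p+1)\eta\ge3$. By a), after adding at most $Cm$ cut points, $g$ is $C^{p+2}$ and $|g^{(p+1)}|$ is monotone between consecutive cut points. The ends of $I$ count as cut points.

Let $t$ be at distance at least $\rho=h^{1-\eta}$ from all cut points. Take a finite difference of order $p+1$ and step $\rho/(p+2)$, starting at $t$, on the side where $|g^{(p+1)}|$ is larger. Since $g$ is bounded, the mean value theorem gives $|g^{(p+1)}(t)|\le C\rho^{-p-1}$.

On an interval of length $3h$ made of such points, $g$ is therefore within $C(h/\rho)^{p+1}\le Ch^3$ of a Taylor polynomial. The other intervals number at most $Cm^{1+\eta}\rho/h\le Ch^{-\kappa}$. ♦

### 3.2 Second order expansions

The next theorem turns approximation along lines into a pointwise statement.

**Theorem 3.1:** Let $v$ be as in (2.3). Then

i) $\dim S(v)\le d-1+2q/k$;

ii) if $q=1$, then $\dim S(v)\le d-1$.

*Proof:* i) Adding $C|u|^2$, we may suppose that $v$ is convex. Fix an irrational $\eta\in(0,1)$.

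For $h=2^{-j}$, consider the grid of mesh $h/\lceil h^{-\eta}\rceil$ and the lines through its points parallel to the axes. Let $Q$ be a dyadic cube of side $h$ whose concentric triple $3Q$ lies in $U$. Call $Q$ *bad* if one of these lines meets $3Q$ in an exceptional interval of Lemma 3.1.

There are at most $Ch^{-(1+\eta)(d-1)-\kappa}$ bad cubes of side $h$. So the points lying in infinitely many bad cubes form a set of dimension at most $(1+\eta)(d-1)+\kappa$. This number tends to $d-1+2q/k$ as $\eta\to0$. It remains to prove (2.4) at any other interior point $u^0$.

Let $Q_j\ni u^0$ be nested dyadic cubes of side $h=2^{-j}$, with $j$ large. In each side of $3Q_j$ choose $p+1$ grid nodes whose mutual distances are comparable to $h$. Let $L_i$ be Lagrange interpolation at these nodes in the $i$-th variable. The $L_i$ are uniformly bounded in the maximum norm. Put $P_j=L_1\cdots L_dv$. Since $Q_j$ is not bad, the identity
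$$\mathrm{Id}-L_1\cdots L_d=\sum_iL_1\cdots L_{i-1}(\mathrm{Id}-L_i)$$
gives $|v-P_j|\le Ch^{2+\eta}$ at the grid points of $3Q_j$.

Suppose that, for some $\theta\in[1,2)$ and some affine function $\ell$,
$$v(u)-\ell(u)=O(|u-u^0|^\theta). \tag{3.1}$$
By convexity, $v-\ell$ is $Ch^{\theta-1}$-Lipschitz on $3Q_j$. The same holds for its interpolant $P_j-\ell$, by equivalence of norms on polynomials of bounded degree. The mesh is at most $h^{1+\eta}$, so
$$|v-P_j|\le Ch^{\theta+\eta}\quad\text{on }3Q_j .$$

It follows that the derivatives of order $r$ of $P_{j+1}-P_j$ at $u^0$ are $O(2^{-j(\theta+\eta-r)})$. Assume that $\theta+\eta$ is not an integer, and sum these geometric series. For $r<\theta+\eta$, the derivatives of $P_j$ at $u^0$ converge with error $O(h^{\theta+\eta-r})$. For $r>\theta+\eta$, they are $O(h^{\theta+\eta-r})$. Hence there is a polynomial $P$ of degree less than $\theta+\eta$ with
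$$v(u)-P(u)=O(|u-u^0|^{\theta+\eta}).$$

Now (3.1) holds for $\theta=1$, because $v$ is Lipschitz. We can therefore raise $\theta$ by $\eta$ repeatedly, never meeting an integer, until it exceeds 2. This proves (2.4).

ii) Here $v$ is a maximum of finitely many $C^2$ functions. Condition (2.4) holds wherever all the active functions have the same gradient. The other points lie in the $C^1$ hypersurfaces $\{F_l=F_{l'},\ \nabla F_l\ne\nabla F_{l'}\}$. ♦

## 4. Lower estimates

### 4.1 Problems with a prescribed frontier

All our examples rest on the following lemma.

**Lemma 4.1:** Let $v:[0,1]\to\mathbb R_+$ be $\frac12$-Lipschitz. Suppose that $\mathbf K$ is contained in
$$\Big\{y\in[0,1]^{s-1}\times\mathbb R:\ \sum_iy_i\le v(y_{s-1})\Big\}$$
and contains all points of this set at which equality holds. Let $E\subset(0,1)$ be a nonempty set such that
$$v(u)=0,\qquad\limsup_{h\to0}\ v(u+h)/h^2=+\infty\qquad\forall u\in E. \tag{4.1}$$
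Then $\dim\mathcal N(P)\ge s-2+\dim E$.

*Proof:* It suffices to show that $\mathcal N(P)$ contains every $y\in(0,1)^{s-2}\times E\times\mathbb R$ with $\sum_i y_i=0$.

Each $r\in\mathbf K-y$ satisfies $\sum_i r_i\le\frac12|r_{s-1}|$. So some combination of the $r_i$ with coefficients in $[\frac12,\frac32]$ is nonpositive, and (2.1) holds with $M=3s$.

Suppose that (2.2) holds for some $\lambda\in\mathbb R^s_+\setminus\{0\}$. Moving along the upper boundary of $\mathbf K$ in the first $s-2$ coordinates gives $\lambda_i=\lambda_s$ for $i\le s-2$. Moving in the coordinate $u=y_{s-1}$ gives
$$(\lambda_{s-1}-\lambda_s)h+\lambda_sv(u+h)\le C'h^2$$
for small $h$ of both signs. As $v\ge0$, this forces $\lambda_{s-1}=\lambda_s$. So $\lambda_s>0$, and the inequality contradicts (4.1). ♦

**Example 4.1:** Let $q=1$ and $X=[0,1]^{s-1}$. For a map $g$ of $[0,1]$ onto itself, set
$$\varphi(\xi,x)=\Big(\xi,\ g(x),\ v(g(x))-g(x)-\sum_i\xi_i\Big),\qquad\xi\in[0,1]^{s-2}.$$

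Given $0<\tau<2^{-k}$, choose $\theta<\frac12$ with $\tau<\theta^k$. Let $C_\theta,C_\tau\subset[0,1]$ be the central Cantor sets with these ratios. To each gap $I$ of $C_\theta$ there corresponds a gap $J$ of $C_\tau$.

Let $\chi$ be a smooth nondecreasing function, equal to 0 on $(-\infty,\frac13]$ and to 1 on $[\frac23,\infty)$. Let $\omega\ge0$ be a nonzero smooth function supported in $(0,1)$, with $|\omega'|\le\frac12$. Put
$$g(x)=\sum_I|J|\,\chi\Big(\frac{x-\inf I}{|I|}\Big),\qquad v(u)=\sum_J|J|\,\omega\Big(\frac{u-\inf J}{|J|}\Big).$$
Then $g$ maps each $I$ onto the closure of $J$. On the gaps of level $t$, the derivatives of orders $1,\dots,k$ of $g$ and $v\circ g$ are $O((\tau/\theta^k)^t)$. So both functions are $C^k$.

Within distance $\tau^t$ of each point of $C_\tau$, the function $v$ takes a value at least $c\tau^t$, with $c>0$ fixed. Thus (4.1) holds on $C_\tau\cap(0,1)$, whose dimension tends to $1/k$ as $\tau\to2^{-k}$.

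For a $C^\infty$ example, take $v(u)=\frac12|u-\frac12|$ and a smooth strictly increasing $g$ such that $g-\frac12$ vanishes to infinite order at $\frac12$. Then $E=\{\frac12\}$ gives $\dim\mathcal N(P)\ge s-2$. Adding idle variables extends this to every $q$.

### 4.2 Blocks

From now on $q\ge2$. Let $W$ be a word of length $L$ in the letters $0,1$. Denote by $Z(W)$ the set of numbers $\sum_{t\le L}\epsilon_t2^{-t}$ with $\epsilon_t\in\{0,1\}$ and $\epsilon_t\le W_t$. Powers of words denote repetition.

For $0\le j\le q-1$, a *$j$-block of type $(W,A)$* is a $C^\infty$ function $F(x,u)$ on $\mathbb R^j\times\mathbb R$, supported in $[0,1]^j\times[-5,5]$, such that
$$\Big(\max_xF(x,u)\Big)_+=2^{-A}\Big(\frac{4^{-L}}{16q}-\frac{\operatorname{dist}(u,Z(W))^2}{j+1}\Big)_+ . \tag{4.2}$$
So a block produces disjoint parabolic caps, of curvature about $2^{-A}$, centred at the points of $Z(W)$. We write $\|F\|$ for the largest absolute value of the derivatives of order at most $k$. Constants in this subsection depend only on $q$ and $k$.

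For every integer $a\ge1$ there is a 0-block of type $(1^a,(k-2)a)$ with bounded norm, namely
$$F(u)=2^{-ka}\sum_{0\le i<2^a}\omega_0(2^au-i). \tag{4.3}$$
Here $\omega_0(t)$ is $\frac1{16q}-t^2$ times a nonnegative smooth cutoff, equal to 1 on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$.

The first operation on blocks multiplies the caps and lowers their curvature.

**Lemma 4.2:** Let $j,a\ge1$ and let $F$ be a $j$-block of type $(W,0)$. Let $W'$ be obtained from $W$ by changing at most $ja$ zeros into ones. Then there is a $j$-block of type $(1^aW',(k-2)a)$ with norm at most $C\|F\|$.

*Proof:* Put $\sigma=2^{-a}$. We have $Z(W')=Z(W)+T$ for a set $T\subset[0,1)$ with at most $2^{ja}$ elements. Assign to the elements $z\in T$ distinct dyadic cubes $x_z+\sigma[0,1]^j\subset[0,1]^j$.

Let $\bar\imath\in\{0,\dots,11\}$ be the residue of $i$ modulo 12, and put $F_i(x,u)=F(12x_1-\bar\imath,x_2,\dots,x_j,u)$. The terms of
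$$\sigma^k\sum_{z\in T}\ \sum_{0\le i<2^a}F_i\Big(\frac{x-x_z}\sigma,\ \frac u\sigma-i-z\Big)$$
have supports with disjoint interiors, contained in $[0,1]^j\times[-5,5]$. This gives the bound on the norm. Formula (4.2) follows because
$$\sigma\big(\{0,\dots,2^a-1\}+T+Z(W)\big)=Z(1^aW').\qquad ♦$$

The second operation is the key step. It restores curvature of order one at the cost of one more variable.

**Lemma 4.3:** Let $1\le j\le\min\{q,k\}-1$ and $a\ge1$. Let $F$ be a $(j-1)$-block of type $(W,(k-2)a)$. Then there is a $j$-block of type $\big((1^j0^{k-1-j})^aW,\,0\big)$ with norm at most $C(\|F\|+a^C)$.

*Proof:* Put $\rho=2^{-a}$ and $\ell=\rho^{k-1}$.

*Step 1: coding the centres.* Perform $a$ stages of the central Cantor construction in $[0,1]$ with ratio $\frac12(1-\frac1{2a})$. The intervals of level $t$ have length between $2^{-t-1}$ and $2^{-t}$, and their mutual distances are at least $2^{-t}/(2a)$.

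Choose smooth functions $\chi_t:\mathbb R\to[0,1]$, equal to 0 on the left and to 1 on the right intervals of level $t$. Choose a smooth $y:\mathbb R\to[-6,6]$ which maps each interval of level $a$ affinely onto $[-5,5]$. We can arrange that $|\chi_t^{(r)}|\le C(a2^t)^r$ and $|y^{(r)}|\le C(a2^a)^r$ for $r\le k$.

For $1\le t\le a$ and $x\in\mathbb R^j$ put
$$\gamma_t(x)=2^{-(k-1)(t-1)}\sum_{i=1}^j2^{-i}\chi_t(x_i),$$
adding the term $\ell\,y(x_j)$ when $t=a$. Then $|\gamma_t|\le8\cdot2^{-t}$. Let $c_0=0$ and $c_t=\gamma_1+\dots+\gamma_t$.

On each product $Q$ of $j$ intervals of level $a$ we have
$$c_a(x)=z_Q+\ell\,y(x_j),$$
and the constants $z_Q$ run through $Z((1^j0^{k-1-j})^a)$.

*Step 2: a substitute for $(u-c_a)^2$ with controlled norm.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-16,16]$ and supported in $[-20,20]$. For $1\le t\le a$ put $e_t=2^t(u-c_t)$ and $\psi_t=\psi(e_t)$. Put also $\psi_0=1$ and $\psi_{a+1}=0$. Define
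$$G=\sum_{t=0}^a(\psi_t-\psi_{t+1})(u-c_t)^2=u^2-\sum_{t=1}^a\psi(e_t)\,\gamma_t\,(2^{1-t}e_t+\gamma_t). \tag{4.4}$$

If $\psi_{t+1}\ne0$, then $|u-c_t|\le14\cdot2^{-t}$, so $\psi_t=1$. Hence the first sum is a convex combination. If $\psi_a=1$, it equals $(u-c_a)^2$.

Suppose instead that $\psi_a<1$, so that $|u-c_a|>16\rho$. An index $t<a$ with positive weight has $\psi_{t+1}<1$. This gives $|u-c_{t+1}|>8\cdot2^{-t}$, and therefore $|u-c_t|>4\cdot2^{-t}>\rho$. In both cases
$$\min\{G,\rho^2\}=\min\{(u-c_a)^2,\rho^2\}. \tag{4.5}$$

For $0\le r\le k$, the derivatives of order $r$ of $\gamma_t$ are at most $Ca^k2^{t(r-k+1)}$. Since $k\ge2$, those of $e_t$ of order $r\ge1$ are at most $Ca^{k+1}2^{tr}$. The functions $\psi(e)$ and $e\psi(e)$ have bounded derivatives. By the chain and product rules, the derivatives of order $r\le k$ of the $t$-th term of the last sum in (4.4) are at most
$$Ca^C2^{tr}\big(2^{-kt}+2^{-2(k-1)t}\big)\le Ca^C .$$
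Thus $\|G-u^2\|\le Ca^C$.

*Step 3: inserting $F$.* On each cube $Q$, let $x'\in[0,1]^{j-1}$ be the first $j-1$ coordinates, affinely normalized, and put $H(x)=\rho^kF(x',y(x_j))$. Put $H=0$ outside these cubes. Then $H$ is smooth and $\|H\|\le C\|F\|$.

Since $\rho^k2^{-(k-2)a}=\ell^2$, (4.2) gives $H<\ell^2\le\rho^2$. By (4.5), $H-G$ and $H-(u-c_a)^2$ have the same positive part.

Maximize first over $x'$. The positive part of $\max_x(H-G)$ is then the positive part of the maximum, over $Q$, $z\in Z(W)$ and $y\in[-5,5]$, of
$$\frac{\ell^24^{-L}}{16q}-\frac{\ell^2(y-z)^2}{j}-(u-z_Q-\ell y)^2 .$$
The maximum over all real $y$ is
$$\frac{\ell^24^{-L}}{16q}-\frac{(u-z_Q-\ell z)^2}{j+1}.$$
When this number is positive, the maximizer satisfies $|y-z|<1$, so it lies in $[-5,5]$. This is (4.2) for the required type.

Finally, $H-G$ is positive only inside $[0,1]^j\times[-4,4]$. Multiply it by a fixed nonnegative cutoff, equal to 1 on this set and supported in $[-1,2]^j\times[-5,5]$. Then rescale $x$ so that $[-1,2]^j$ becomes $[0,1]^j$. ♦

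### 4.3 Superposition of blocks

We now place infinitely many blocks in one problem. The unattained values will lie just outside a cap of every block.

**Theorem 4.1:** Let $0<D\le1$. Suppose that there is a constant $C$ such that, for every integer $\nu\ge1$, there is a $(q-1)$-block of some type $(W,A)$ with the following properties:

i) its norm is at most $C\nu^C$;

ii) $W$ begins with $\nu$ ones;

iii) every initial segment of $W0^A$, of length $t$, contains at least $Dt-C$ ones.

Then there is a $C^k$ problem on a box in $\mathbb R^n$ with $\dim\mathcal N(P)\ge s-2+D$.

*Proof:* Take blocks $F_i$ for a sequence $\nu_i$, $i\geq1$, of types $(W_i,A_i)$, and let $L_i$ be the length of $W_i$. Put
$$b_i=\lceil\sqrt{\nu_i}\,\rceil,\qquad T_i=L_i+A_i+2b_i,\qquad T_0=0 .$$
Choose the $\nu_i$ successively so large that $\nu_i\ge iT_{i-1}$ and that the $i$-th term of
$$F(x,u)=\sum_{i\ge1}2^{-b_i}F_i(2^ix_1-1,x_2,\dots,x_{q-1},u)$$
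has norm at most $2^{-i-1}$. Then $F$ is $C^k$ and $F(0,u)=0$.

The terms have supports with disjoint interiors. So $v=\max_xF$ is nonnegative and $\frac12$-Lipschitz, and
$$v(u)=\sup_i\ \frac{2^{-b_i-A_i}}q\Big(4^{-L_i-2}-\operatorname{dist}(u,Z(W_i))^2\Big)_+ .$$
Lemma 4.1 applies to the problem
$$\varphi(x,\xi,u)=\Big(\xi,\ u,\ F(x,u)-u-\sum_i\xi_i\Big),\qquad(x,\xi,u)\in[-1,1]^{q-1}\times[0,1]^{s-2}\times[0,1].$$

Let $E$ consist of the numbers in $[0,1]$ with a binary expansion such that, for every $i$:

- the digits at the zeros of $W_i$ vanish;
- the digits in positions $L_i+1,\dots,T_i$ are $0,1,0,\dots,0$.

By ii), the conditions for the index $i$ involve only positions in $(T_{i-1},T_i]$. So they are compatible.

Let $u\in E$ and $\delta_i=2^{-T_i}$. For some $z\in Z(W_i)$ we have $0\le u-z-2^{-L_i-2}\le\delta_i$. Since $Z(W_i)\subset2^{-L_i}\mathbb Z$, the point $u$ is at distance at least $2^{-L_i-2}$ from $Z(W_i)$. This holds for all $i$, so $v(u)=0$.

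On the other hand, the point $u_i=z+2^{-L_i-2}-\delta_i$ satisfies $|u_i-u|\le2\delta_i$ and
$$v(u_i)\ge\frac{2^{-b_i-A_i}}q\,2^{-L_i-2}\delta_i=\frac{2^{b_i}}{4q}\,\delta_i^2 .$$
This proves (4.1).

Let $\phi(t)$ be the number of unrestricted digits among the first $t$. For $\nu_i\le t\le T_i$, iii) gives
$$\phi(t)\ge D(t-2b_i)-C-T_{i-1}=(D-o(1))t .$$
For $T_{i-1}\le t\le\nu_i$, all the new digits are unrestricted, so $\phi(t)/t$ does not decrease. Hence $\liminf\phi(t)/t\ge D$.

Choose the unrestricted digits independently and uniformly. The resulting measure on $E$ gives mass $O(2^{-\phi(t)})$ to every interval of length $2^{-t}$. By the mass distribution principle [5], $\dim E\ge D$. ♦

## 5. The size of the unattained set

We can now answer the question of Section 2.

**Theorem 5.1:** Let $2\le s\le n+1$ and $q=n-s+2$. For $C^k$ problems on compact $C^k$ manifolds with corners, $2\le k<\infty$,
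$$\frac{\sqrt q-1}{\sqrt q+1}\,\min\Big\{1,\frac{2q}k\Big\}\ \le\ \Delta\ \le\ \min\Big\{1,\frac{2q}k\Big\}. \tag{5.1}$$
Furthermore:

i) if $q=1$, then $\Delta=1/k$;

ii) if $2\le q<k$, let $N$ be any integer with $\min\{k,2q\}\le N\le k$, and put
$$\alpha=\binom{N-2}{q-1},\qquad\beta=\sum_{i=0}^{q-2}\binom{N-2}i;$$
then
$$\Delta\ \ge\ D:=\frac{\alpha+N\beta}{(k-1)\alpha+k\beta}\ >\ \frac qk\,;$$

iii) if $k\le q$, then $\Delta=1$;

iv) for $C^\infty$ problems $\dim\mathcal N(P)\le s-2$, and equality occurs.

*Proof:* The upper estimates follow from Theorems 2.1 and 3.1, because $v$ is Lipschitz. Together with Example 4.1, they give i) and iv).

ii) Put $a_j=\nu\binom{N-2}{j-1}$ for $1\le j\le q$. Then $a_j\ge\nu$ and
$$(N-1-j)\,a_j=j\,a_{j+1}\qquad(j<q). \tag{5.2}$$
Start from the block (4.3) with $a=a_1$. For $j=1,\dots,q-1$, apply Lemma 4.3 with $a=a_j$, and then Lemma 4.2 with $a=a_{j+1}$. In the latter, change each of the $a_j$ new groups $1^j0^{k-1-j}$ into $V=1^{N-1}0^{k-N}$. This is allowed by (5.2).

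We obtain a $(q-1)$-block of norm at most $C\nu^C$ and of type
$$W=1^{a_q}\,V^{a_{q-1}}1^{a_{q-1}}\cdots V^{a_1}1^{a_1},\qquad A=(k-2)a_q .$$
The word $W0^A$ has length $\nu((k-1)\alpha+k\beta)$ and contains $\nu(\alpha+N\beta)$ ones. So its proportion of ones is $D$, and clearly $D\le N/k$.

We claim that every initial segment of $W$ has a proportion of ones at least $N/k$. This is trivial if $N=k$. Otherwise $N\ge2q$, so $a_j\le a_q$ for all $j$.

Consider the number of ones minus $N/k$ times the length. Each letter 1 raises this quantity by $1-N/k$. Each complete group $V$ lowers it by $1-N/k$, and within a group it is least at the end. It therefore stays at least $(1-N/k)\min_j(a_q-a_j)\ge0$, which proves the claim.

Along the final zeros the proportion decreases to $D$. So Theorem 4.1 gives $\Delta\ge D$.

The inequality $D>q/k$ is equivalent to $k(N-q)\beta>(k(q-1)-q)\alpha$. It holds because
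$$(N-q)\beta\ge(N-q)\binom{N-2}{q-2}=(q-1)\alpha .$$

iii) By adding idle variables we may assume $q=k$. Fix an integer $R\ge1$. Repeat the construction in ii) with $a_k=\nu$, $a_{k-1}=R\nu$ and all other $a_j=1$, changing no zeros. Now $W$ consists of $(1+kR)\nu$ ones followed by a word of bounded length, and $A=(k-2)\nu$. Theorem 4.1 gives
$$\Delta\ge\frac{1+kR}{k-1+kR},$$
and we let $R\to\infty$.

It remains to prove the lower estimate in (5.1) when $2\le q<k$. Take $N=\min\{k,2q\}$ in ii), and note that
$$D\ge\frac Nk\cdot\frac\beta{\alpha+\beta}.$$
Each ratio $\binom{N-2}{i}/\binom{N-2}{q-1}$ with $i<q-1$ decreases with $N$. So $\beta/\alpha$ is at least its value for $N=2q$. In that case $\alpha+2\beta=4^{q-1}$ and $\alpha=\binom{2q-2}{q-1}\le4^{q-1}/\sqrt q$. Hence $\beta/\alpha\ge(\sqrt q-1)/2$, which gives (5.1). ♦

**Remark 5.1:** For two objectives of class $C^3$ on a rectangle, ii) gives a set $\mathcal N(P)$ of dimension at least $4/5$, while the Sard–Federer exponent is $2/3$. For $q\ge2$ and $k=q+1$ it gives $\Delta\ge1-2^{1-q}$, although $\mathcal N(P)$ has zero $(s-1)$-dimensional measure. In the problems of Theorem 4.1 the Jacobian has rank at least $s-1$ everywhere, so these values do not come from a drop of rank.

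**Remark 5.2:** The proof of Lemma 4.1 uses only the failure of (2.2). The lower estimates therefore hold for every $C^2$ separation function whose gradient at the origin is nonnegative and nonzero, even if separation is required only near the origin of the image space.

**Remark 5.3:** We have not determined $\Delta$ exactly for fixed $2\le q<k<\infty$. In particular, for $q<k\le2q$ our upper estimate is the trivial one, and we do not prove that $\Delta<1$.
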